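# On Lossless Discretizations of Hybrid Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discretizing the continuous variables of a Bayesian network (BN) gives access to all the algorithms designed for discrete BNs, and a loss of information is usually accepted as the price. Mixtures of truncated basis functions (MTBF) are much more accurate, but they need a calculus of their own. As a compromise, Cortijo and Gonzales attached to a discrete BN one univariate density per discretization interval. We show that the loss can be removed if these densities may overlap. A network with piecewise continuous, positive conditional densities is reproduced exactly by such a model, on the same graph and under all interventions, if and only if it is an MTBF network. For mixtures of polynomials, polynomially many states suffice.

For analytic networks with $n$ variables and at most $\Delta$ children per variable, $O(\Delta\log(n/\epsilon)+\Delta^2\log\Delta)$ states per variable give relative error $O(\epsilon)$ on every posterior probability, whatever the evidence. For small $\epsilon$, the first term is optimal and the second is optimal up to logarithmic factors. Disjoint intervals can require $\Omega(n/\epsilon)$ states. We also obtain the optimal rate under finite smoothness and a nearly optimal rate for conditional linear Gaussian networks.

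**Keywords:** Bayesian network, continuous random variable, discretization, mixture of truncated basis functions, nonnegative factorization

## 1. Introduction

Bayesian networks are best understood when all their variables are discrete. For continuous variables, three approaches prevail. Conditional linear Gaussian (CLG) models [2] have closed-form computations but a rigid shape. Mixtures of truncated exponentials (MTE) [3], of polynomials (MOP) [4] and of general basis functions (MTBF) [5] are flexible, but inference manipulates signed algebraic expressions that can grow quickly. Discretization [6, 7] produces an ordinary discrete BN, but it changes the distribution.

Cortijo and Gonzales [1] looked for a model that is as expressive as the second approach and as convenient as the third. Their *conditional truncated densities BN* (ctdBN) is a discrete BN in which each state of a discretized variable carries a univariate density, supported on that state's interval. Inference costs essentially the same as in the discrete BN, and every Lipschitz distribution can be approximated. However, their approximation uses a complete graph on each independent component, and the number of intervals grows with the required accuracy. It was thus left open whether a discrete BN with univariate densities can reach the accuracy of MTBFs while staying small.

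In this paper, we prove that it can, provided that the supports of the univariate densities are not required to be disjoint. We call the resulting model a *conditional overlapping densities BN* (codBN). There are three main results.

1. Every MTBF network satisfying a positivity condition *is* a codBN on the same graph, with the same response to every intervention. No other network satisfying that condition has this property (Theorem 1).
2. Analytic networks are approximated on their own graph with a relative error that decreases exponentially in the number of states (Theorem 2).
3. At high accuracy, the optimal number of states for analytic networks is $\Theta(\Delta\log(n/\epsilon))$. Signed expansions need only $O(\log(n/\epsilon))$ terms per variable, so the use of true probability tables costs a factor of order $\Delta$ (Theorems 2 and 3).

The table gives the worst-case number of states per variable needed for relative error $\epsilon$, for positive conditional densities and graphs of bounded degree.

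| Conditional densities | ctdBN | codBN |
|---|---|---|
| polynomial, with fixed degree and bounds | $\Omega(n/\epsilon)$ | $O(1)$, with no error |
| $s$ times differentiable | $\Omega(n/\epsilon)$ | $\Theta((n/\epsilon)^{1/s})$ |
| analytic | $\Omega(n/\epsilon)$ | $\Theta(\log(n/\epsilon))$ |

Section 2 fixes notation and reviews earlier work. Section 3 presents the construction, its accuracy and its use for inference. Section 4 compares codBNs with ctdBNs and MTBFs, and Section 5 lists limitations and open questions.

## 2. Related Works

Let $\mathcal G$ be a directed acyclic graph on variables $X_1,\dots,X_n$. The domain $\Omega_i$ of $X_i$ is a finite set or a compact interval, except in Corollary 1, where it may be $\mathbb R$. Intervals always have positive length, and integrals over finite sets are sums. A *hybrid BN* is a collection of conditional densities $p_i$, with joint density
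$$p(x)=\prod_{i=1}^n p_i(x_i\mid x_{\mathrm{Pa}(i)}).$$
The *family* of $i$ is $\{i\}\cup\mathrm{Pa}(i)$. We assume that each family has at most $m\ge1$ continuous variables and that each continuous variable has at most $\Delta$ children, where $1\le\Delta\le n$. A continuous variable therefore lies in at most $d=\Delta+1$ families. The letters $c,C$ denote positive constants that may change from line to line.

Besides $\|p-q\|_1$ and the Kullback–Leibler divergence $\mathrm{KL}(p\|q)$, we use
$$\mathcal E(p,q)=\sup_x\left|\log\frac{q(x)}{p(x)}\right|,\qquad \text{with } 0/0=1 .$$
This is the distance of Chan and Darwiche [8] up to a factor of two. It satisfies $\mathrm{KL}(p\|q)\le\mathcal E(p,q)$.

**Definition 1 (MTBF network).** *A hybrid BN is an MTBF network if each $p_i$ is a finite sum of products of univariate real functions.*

These functions may change sign and may be truncated to intervals. The definition therefore covers the MTE, MOP and MTBF conditional densities of [3, 4, 5] whose pieces are hypercubes. Ordinary discretization is the piecewise constant case. Theorem 1 gives an inclusion in the opposite direction.

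Most work on discretization concerns the choice of cut points [6, 7]. Monti and Cooper [9] already regard continuous data as emitted by an underlying discrete mechanism. Recently, Zhou and Zhang [10] bounded the violation of conditional independence caused by dyadic quantization, at a polynomial rate.

Overlapping densities are not new as a model. On a chain, a codBN is a hidden Markov model, and such models approximate large classes of Markov processes [11, 12]. On a tree, it has the structure of a hidden Chow–Liu tree [13]. On a complete graph, it is the Tucker model of Vandermeulen and Ledent [14], who prove universality and analyze Lipschitz targets. Our contribution is to determine what the model represents on a prescribed graph, and with how many states.

Fast convergence is classical when one of our requirements is dropped. Interpolation converges quickly but has signed weights. Quadrature and moment matching [15, 16, 17] have positive weights but replace a continuous variable by atoms. Corrected kernel mixtures give positive approximations of high order [18], with no constraint that the mixing law factorize along a graph. Finally, a positive polynomial on a box has positive coefficients in a Bernstein basis of high enough degree, and Bernstein copulas [19] are mixtures of this form. Used family by family, this fact gives each variable one index per family, hence exponentially many states in $\Delta$.

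We borrow several ideas. The absorption of negative weights into a dominant positive term goes back to Turakainen [20] and to positive realization theory [21]. Lemma 2 modifies the Gaussian sinc formula of Schmeisser and Stenger [22]. Lemma 3 is related to the rank bound for pairwise independent sample spaces [23]. The counting argument for Proposition 2 is that of Warren [24] and of Alon, Frankl and Rödl [25].

## 3. Conditional Overlapping Densities Bayesian Networks

**Definition 2 (codBN).** *A $k$-state codBN on $\mathcal G$ consists of a discrete BN on $\mathcal G$, with variables $Z_i$ and tables $Q_i(z_i\mid z_{\mathrm{Pa}(i)})$, and of univariate densities $f_i(x_i\mid z_i)$. If $X_i$ is continuous, $Z_i$ has at most $k$ states. If $X_i$ is discrete, $Z_i=X_i$ and $f_i(x\mid z)=\mathbf 1[x=z]$. The codBN represents the density*
$$q(x)=\sum_z\prod_{i=1}^n Q_i(z_i\mid z_{\mathrm{Pa}(i)})\,f_i(x_i\mid z_i).$$

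A ctdBN is a codBN in which the densities $f_i(\cdot\mid z)$ of each continuous variable live on disjoint intervals. To see what overlap brings, consider on $[0,1]^2$ the density
$$p_\star(x,y)=1+\tfrac12(2x-1)(2y-1).\tag{1}$$
It is a two-state codBN: take states $z,z'\in\{-1,1\}$ with joint law $(1+zz'/2)/4$, and $f(x\mid z)=1+z(2x-1)$ for both variables. No ctdBN represents it (Proposition 3).

To describe interventions, we use *membership functions* $w_i(z\mid x)\ge0$ with $\sum_z w_i(z\mid x)=1$, where $w_i(z\mid x)=\mathbf 1[z=x]$ for discrete variables. Setting $X_i$ to $x_i$ means replacing the table of $Z_i$ by $w_i(\cdot\mid x_i)$. An intervention on a set $S$ then gives the density
$$q_S(x)=\sum_z\ \prod_{i\in S}w_i(z_i\mid x_i)\prod_{i\notin S}Q_i(z_i\mid z_{\mathrm{Pa}(i)})\,f_i(x_i\mid z_i).\tag{2}$$

Our starting point is an interpolation formula $F(x)\approx\sum_t\psi_t(x)F(t)$. If the $\psi_t$ were nonnegative, the nodes $t$ could serve as states. But such formulas are only accurate to second order, a phenomenon familiar from Korovkin's theory [26]. Indeed, if the formula reproduces affine functions, its error on $x^2$ is $\sum_t\psi_t(x)(t-x)^2$, which is somewhere at least $c/k^2$ when there are $k$ nodes. So we keep the negative weights and only ask that they be localized.

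**Definition 3 (Stable scheme).** *Let $0<\eta\le1$ and $\mu=(1+\eta)^d$. An $\eta$-stable scheme on an interval $\Omega$ consists of a finite set $T\subset\mathbb R$ of nodes, a forest on $T$, functions $\psi_t:\Omega\to\mathbb R$ for $t\in T$, and a partition of $\Omega$ into finitely many intervals, called cells. Each cell has a root $o\in T$. On that cell, every $\psi_t$ is bounded and continuous, $\psi_t$ vanishes unless $t$ is connected to $o$, and*
$$\sum_t|\psi_t(x)|\big(\mu^{\mathrm{dist}(t,o)}-1\big)\le\sum_t\psi_t(x).\tag{3}$$
*Here the sums run over the nodes connected to $o$, and $\mathrm{dist}$ counts edges of the forest.*

For adjacent nodes $t,t'$, define the *extrapolation*
$$R_{t,t'}\varphi=\varphi(t)+\frac{\varphi(t)-\varphi(t')}{\eta}.$$
The next lemma moves the signs out of the weights and into such extrapolations.

**Lemma 1.** *For every $\eta$-stable scheme, there are at most $(2d+1)|T|$ states $z$, functions $w_z\ge0$ that are bounded and continuous on each cell, and linear functionals $\ell_{z,1},\dots,\ell_{z,d}$ such that, for all $\varphi_1,\dots,\varphi_d:T\to\mathbb R$ and all $x\in\Omega$,*
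$$\sum_t\psi_t(x)\prod_{a=1}^d\varphi_a(t)=\sum_z w_z(x)\prod_{a=1}^d\ell_{z,a}(\varphi_a).\tag{4}$$
*Each $\ell_{z,a}$ is an evaluation at a node or an extrapolation.*

Proofs are deferred to the appendix. In (4), the $\varphi_a$ stand for the conditional densities in which a variable appears. A state may show different values of the variable to different neighbors. This cancels the correlation that rounding to a common node would create between them.

Now give each continuous variable $X_j$ an $\eta$-stable scheme with nodes $T_j$. Let $\mathcal I_j$ be the operator $F\mapsto\sum_t\psi_tF(t)$ acting on coordinate $j$. For discrete $X_j$, let $\mathcal I_j$ be the identity and $T_j=\Omega_j$. Put $\mathcal I=\prod_j\mathcal I_j$. Given a grid point $t\in\prod_jT_j$, a set $J$ of continuous variables, and a neighbor $t'_j$ of $t_j$ for each $j\in J$, let $\nabla_J$ be the composition over $j\in J$ of the differences $F\mapsto F|_{t_j}-F|_{t'_j}$.

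**Proposition 1.** *Suppose that each $p_i$ is defined and nonnegative on the grid, and that*
$$|\nabla_Jp_i|\le(\eta/2m)^{|J|}\,p_i(t)\tag{5}$$
*for all grid points $t$, all nonempty sets $J$ of continuous variables in the family of $i$, and all choices of neighbors. Use the states of Lemma 1 and put $w_j(z\mid x)=w_z(x)$. Then there are densities $f_i$ and nonnegative tables $Q_i$ on $\mathcal G$ for which (2) equals $\mathcal I\big(\prod_{i\notin S}p_i\big)$ for every $S$. Each row sum of $Q_i$ differs from $1$ by at most*
$$(3/\eta)^m\max_{t}\left|\int(\mathcal I_ip_i)(x_i\mid t_{\mathrm{Pa}(i)})\,dx_i-1\right|.\tag{6}$$

### 3.1. Faithfulness with codBNs

**Definition 4 (Lossless discretization).** *A codBN on $\mathcal G$ is a lossless discretization of a hybrid BN if, for some membership functions, $q_S(x)=\prod_{i\notin S}p_i(x_i\mid x_{\mathrm{Pa}(i)})$ for all $S$ and $x$. In particular, $q=p$.*

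We call a hybrid BN *regular* if its domains can be partitioned into finitely many *pieces* (intervals, or singletons for discrete variables) with the following property. On each product of pieces, each $p_i$ is identically zero or extends to a continuous, strictly positive function on the closure. Jumps and structural zeros are thus allowed.

**Theorem 1.** *A regular hybrid BN has a lossless discretization if and only if it is an MTBF network.*

*Suppose further that each continuous variable has at most $n_0$ pieces. Suppose that, on each product of pieces where it is nonzero, each $p_i$ is a polynomial of degree at most $D\ge1$ in each variable, with $\max p_i\le\kappa\min p_i$. Then*
$$k\le C\,n_0\,m\,\kappa\,(\Delta D)^4$$
*states suffice, where $C$ is an absolute constant.*

The bound does not depend on $n$. For networks that are not MTBFs, the question becomes how fast the loss decreases.

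**Definition 5 (Analytic network).** *Let $A\rho\ge4$, and let $U$ be the product, over the continuous variables, of the sets $\{\zeta\in\mathbb C:\mathrm{dist}(\zeta,\Omega_j)<\rho\}$. A hybrid BN is $(\rho,A)$-analytic if, for all values of the discrete variables, each $p_i$ extends holomorphically to $U$ and*
$$|p_i(\zeta)|\le p_i(t)\,e^{A\|\zeta-t\|_1}\quad\text{for all }\zeta\in U\text{ and all real }t\in U.\tag{7}$$
*The norm runs over the continuous variables in the family of $i$.*

Strictly positive real-analytic conditional densities always satisfy this for some $\rho$ and $A$, since their logarithms have bounded derivatives in a complex neighborhood of the domain.

**Theorem 2.** *Let $p$ be $(\rho,A)$-analytic, with continuous domains of length at most $W$. Let $0<\epsilon\le1/8$ and $L=\log(n/\epsilon)$. There is a codBN on $\mathcal G$ with $\mathcal E(p,q)\le\epsilon$ and*
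$$k\le C\big(\Delta(1+W/\rho)\,L+\Delta^2\,WA\log L\big),$$
*where $C$ depends only on $m$. For fixed $m,W,\rho,A$, this is $O(\Delta L+\Delta^2\log\Delta)$.*

The explicit dependence on $W$, $\rho$ and $A$ lets us treat unbounded Gaussian variables.

**Corollary 1.** *Fix $m$, $\Delta$ and $B\ge1$. Consider a CLG network whose conditional variances lie in $[1/B,B]$, whose intercepts and regression coefficients lie in $[-B,B]$, and whose continuous variables satisfy $\mathbb E\exp(X_i^2/B)\le2$. For $0<\epsilon\le1/8$ and $L=\log(n/\epsilon)$, there is a codBN on the same graph with $\|p-q\|_1\le\epsilon$ and $k=O(L\log L)$. Conversely, $\Omega(\log(1/\epsilon))$ states are necessary for some bivariate Gaussian.*

Neither term of Theorem 2 can be removed.

**Theorem 3.** *There are absolute constants $\rho,A,c,C$ with the following property. Let $2\le\Delta<n$ and $0<\epsilon\le1$, with $n/\epsilon\ge\Delta^C$. There is a $(\rho,A)$-analytic network on a forest, with $m\le2$ and continuous domains $[0,1]$, such that every codBN on the same graph with $\mathcal E(p,q)\le\epsilon$ has*
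$$k\ge c\left(\Delta\log\frac n\epsilon+\frac{\Delta^2}{\log\Delta}\right).$$
*The lower bound $c\Delta\log(n/\epsilon)$ holds even if only $\mathrm{KL}(p\|q)\le\epsilon$ is required.*

In this range, the two theorems determine the number of states up to a factor $O(\log^2\Delta)$. They determine it up to a constant when $\Delta$ is bounded or $\log(n/\epsilon)\ge\Delta\log\Delta$. Finite smoothness also has a sharp answer.

**Proposition 2.** *Fix an integer $s\ge1$, and fix $B\ge2$, $m\ge2$ and $\Delta$. Consider the networks with $n\ge2$ variables and continuous domains $[0,1]$ in which each $p_i$ is at least $1/B$ and has continuous partial derivatives of order at most $s$, all bounded by $B$. With constants depending only on $s,B,m,\Delta$:*

1. *For $k\ge C$, each such network has a $k$-state codBN on its graph with $\mathcal E(p,q)\le Cnk^{-s}$ and $\mathrm{KL}(p\|q)\le Cnk^{-2s}$.*
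2. *For each $k$, there is such a network for which every $k$-state codBN, on any graph, has $\mathcal E(p,q)\ge cnk^{-s}$ and $\mathrm{KL}(p\|q)\ge cnk^{-2s}$.*

### 3.2. Inference in codBNs

The message-passing algorithm of [1] applies to overlapping densities. A likelihood $e(x_i)$ is entered as the discrete evidence
$$z\mapsto\int f_i(x\mid z)\,e(x)\,dx,$$
and an exact observation $x_i$ as $z\mapsto f_i(x_i\mid z)$. Any algorithm for discrete BNs can then be run. If the moral graph has treewidth $\mathrm{tw}$ and $k$ also bounds the discrete domains, a junction tree needs $O(nk^{\mathrm{tw}+1})$ operations and $O(nk)$ univariate integrals.

If $\mathcal E(p,q)\le\epsilon$, the numerator and denominator of Bayes' rule are each correct within a factor $e^{\pm\epsilon}$. Every posterior probability and posterior density is therefore correct within $e^{\pm2\epsilon}$, however unlikely the evidence. For analytic networks with bounded degree, treewidth and discrete domains, a single discrete BN thus answers all such queries with $O(n\log^{\mathrm{tw}+1}(n/\epsilon))$ table operations per propagation.

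## 4. Comparisons

### 4.1. Comparisons with ctdBNs

With disjoint supports, no choice of cut points, tables or truncated densities gives better than first-order accuracy.

**Proposition 3.** *Let $X$ be a continuous variable and $H$ an event concerning the other variables. Suppose that, on some interval, the density of $X$ is bounded away from zero and $x\mapsto P(H\mid X=x)$ is continuously differentiable and not constant. Then there is $c>0$ such that every $k$-state ctdBN, on any graph, has $\|p-q\|_1\ge c/k$.*

*For $\lfloor n/2\rfloor\ge1$ independent copies of (1), every $k$-state ctdBN has $\mathcal E(p,q)\ge cn/k$ and $\mathrm{KL}(p\|q)\ge cn/k^2$, with $c$ absolute.*

### 4.2. Comparisons with MTBFs

For fixed analytic parameters, the signed expansion $\mathcal Ip$ in the proof of Theorem 2 uses $O(L+\Delta\log L)$ nodes per variable. This is $O(L)$ at high accuracy, whereas a codBN may need $\Omega(\Delta L)$ states. The factor $2d+1$ of Lemma 1 is therefore optimal up to a constant.

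The next proposition marks the limits of Theorem 1.

**Proposition 4.**

1. *The density $6(x-y)^2$ on $[0,1]^2$ defines an MTBF network, but it is not represented by any codBN.*
2. *Let $X$ be uniform on $[0,1]$, with binary children $Y_1,\dots,Y_\Delta$ such that $P(Y_a=1\mid x)=\frac12\exp(-2^{-a}x)$. Every codBN that represents this MTE network exactly has $k\ge2^\Delta$.*

So positivity cannot simply be dropped from Theorem 1, and its polynomial bound does not extend to MTEs. The second example shows the exponential growth of MTE expressions that motivated [1]. That growth is only the cost of exactness: the example is analytic with absolute parameters, so $O(\Delta\log(1/\epsilon)+\Delta^2\log\Delta)$ states give error $\epsilon$.

## 5. Conclusion

A discrete BN with overlapping univariate densities represents every regular MTBF network exactly, on the same graph. It approximates smooth networks of bounded degree at the rates of signed interpolation. The first-order error of classical discretization comes from the disjointness of the intervals, and can be avoided without giving up finite state spaces or probability tables.

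The results have limits. They exclude deterministic relations between continuous variables and densities that vanish along curves. The constants are not optimized, and we report no experiments. A factor $\log^2\Delta$ remains in the quadratic term, and a factor $\log\log(1/\epsilon)$ remains for Gaussians. Finally, our constructions start from known conditional densities. Since $Z_i$ is no longer a function of $X_i$, fitting a codBN directly to data is a latent variable problem, which we leave open.

## Appendix: proofs

**Proof of Lemma 1.** Put $\lambda=1+\eta$ and $F=\prod_a\varphi_a$. We have $\eta R_{t,t'}\varphi=\lambda\varphi(t)-\varphi(t')$. For adjacent $t,t'$, telescoping therefore gives
$$G_{t,t'}:=\mu F(t)-F(t')=\sum_{b=1}^d\eta\lambda^{d-b}\Big(\prod_{a<b}\varphi_a(t')\Big)\big(R_{t,t'}\varphi_b\big)\Big(\prod_{a>b}\varphi_a(t)\Big).\tag{8}$$
Create one state for each node $t$, whose functionals all evaluate at $t$. Create one state for each triple $(t,t',b)$ with $t,t'$ adjacent, whose functionals are those of the $b$-th term of (8). A forest has fewer than $|T|$ edges, so there are at most $(2d+1)|T|$ states. By (8), it suffices to write the left side of (4) as a nonnegative combination of the $G_{t,t'}$ and the $F(t)$, with coefficients independent of the $\varphi_a$.

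Fix a cell with root $o$. Along the path $t=t_0,\dots,t_l=o$, telescoping gives
$$F(t)=\sum_{j<l}\mu^{-j-1}G_{t_j,t_{j+1}}+\mu^{-l}F(o),\qquad -F(t)=\sum_{j<l}\mu^{j}G_{t_{j+1},t_j}-\mu^{l}F(o).$$
Multiply the first identity by the positive part $\psi_t^+(x)$ and the second by the negative part $\psi_t^-(x)$, then sum over $t$. Every $G$ receives a nonnegative coefficient. Since $1-\mu^{-l}\le\mu^l-1$, the coefficient of $F(o)$ is
$$\sum_t\big(\psi_t^+\mu^{-\mathrm{dist}(t,o)}-\psi_t^-\mu^{\mathrm{dist}(t,o)}\big)\ge\sum_t\psi_t-\sum_t|\psi_t|\big(\mu^{\mathrm{dist}(t,o)}-1\big),$$
which is nonnegative by (3). On the cell, all coefficients are fixed linear combinations of the $\psi_t^\pm$, so they are bounded and continuous. ∎

**Proof of Proposition 1.** Each functional of Lemma 1 maps the constant $1$ to $1$, and has norm at most $1+2/\eta\le3/\eta$ for the supremum norm. For each continuous $X_j$, assign distinct indices $a\le d$ to the families containing it. Fill any unused indices with the constant function $1$.

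Define $\tau_i(z_i,z_{\mathrm{Pa}(i)})$ as follows. In $p_i$, set each discrete coordinate $j$ to $z_j$. In each continuous coordinate $j$, apply the functional of state $z_j$ assigned to family $i$. We claim that, for every $S$,
$$\mathcal I\Big(\prod_{i\notin S}p_i\Big)(x)=\sum_z\prod_{j=1}^nw_j(z_j\mid x_j)\prod_{i\notin S}\tau_i(z_i,z_{\mathrm{Pa}(i)}).\tag{9}$$
Both sides are linear in each $p_i$ with $i\notin S$, and depend only on its values on a finite grid. We may thus assume that each $p_i$ is a product of univariate functions. Then (9) is the product of the identities (4) over the continuous variables, with the constant $1$ used for the families in $S$.

Expanding the extrapolations gives $\tau_i=\sum_J\eta^{-|J|}\nabla_Jp_i$ at some grid point $t$. Here $J$ ranges over the subsets of the coordinates where an extrapolation is used, and $\nabla_\emptyset p_i=p_i(t)$. By (5),
$$\tau_i\ge p_i(t)\big(2-(1+\tfrac1{2m})^m\big)\ge0 .$$

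Let $\omega_j(z)=\int w_j(z\mid x)\,dx$. If $\omega_j(z)=0$, then $w_j(z\mid\cdot)$ vanishes identically, by continuity on cells, and we delete the state. Put
$$f_j(x\mid z)=w_j(z\mid x)/\omega_j(z),\qquad Q_i(z_i\mid z_{\mathrm{Pa}(i)})=\omega_i(z_i)\,\tau_i(z_i,z_{\mathrm{Pa}(i)}).$$
The right side of (9) is now (2).

Finally, fix the states of the parents of $i$. Let $\varphi$ be the function of coordinate $i$ obtained by applying their functionals to $p_i$. For continuous $X_i$, use (4) with $\varphi$ at the index of family $i$ and $1$ elsewhere, and integrate. The row sum is $\int\mathcal I_i\varphi$, which is also true for discrete $X_i$. It is therefore obtained by applying the parents' functionals to $t\mapsto\int(\mathcal I_ip_i)(x_i\mid t)\,dx_i$. These functionals fix constants, and their tensor product has norm at most $(3/\eta)^m$. This gives (6). ∎

**Proof of Theorem 1.** *Necessity.* In Definition 4, let $S$ contain all indices but $i$, and fix the variables outside the family of $i$. Then (2) expresses $p_i$ as a finite sum of products of univariate functions.

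*Sufficiency.* Fix a continuous variable $X_j$. For each family $i$ containing $j$, the sections $x_j\mapsto p_i$ and the constant $1$ span a finite-dimensional space. Let $\mathcal F_j$ be the span of all products with one factor from each of these spaces. It is finite-dimensional, and its elements are bounded and continuous on each piece. Let $r$ bound the dimension of the restriction of any $\mathcal F_j$ to a piece, and put $\eta=1/(4dr)$.

Cut the pieces into cells, whose length will be chosen below. On a cell, take a basis $F_1,\dots,F_{r'}$ of the restriction of $\mathcal F_j$, so that $r'\le r$. Choose nodes $t_1,\dots,t_{r'}$ in the cell such that $|\det(F_a(t_b))|$ is at least half its supremum, which is positive and finite. By Cramer's rule, there are continuous functions $\psi_t$ on the cell with $|\psi_t|\le2$ and
$$F=\sum_t\psi_tF(t)\quad\text{on the cell, for all }F\in\mathcal F_j .$$
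In particular, $\sum_t\psi_t=1$. Extend the $\psi_t$ by zero. Join the nodes of the cell into a star and take its center as the root. The scheme is $\eta$-stable, because
$$2r(\mu-1)\le2r\big(e^{1/(4r)}-1\big)\le1 .$$

Note that $\eta$ does not depend on the length of the cells. The points involved in $\nabla_Jp_i$ lie in one product of cells, so $|\nabla_Jp_i|$ is at most $2^m$ times the oscillation of $p_i$ there. On a product of pieces, $p_i$ is zero, or is uniformly continuous and bounded away from zero. Hence (5) holds once the cells are short enough.

As a function of $x_j$, every product $\prod_{i\notin S}p_i$ lies in $\mathcal F_j$. It is therefore fixed by each $\mathcal I_j$, and so by $\mathcal I$. Likewise $\mathcal I_ip_i=p_i$, so (6) vanishes and the $Q_i$ are probability tables. Taking all $\varphi_a=1$ in (4) gives $\sum_zw_z=1$. Proposition 1 thus yields a lossless discretization, with at most $(2d+1)r$ states per cell.

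*Polynomials.* We can take $r=dD+1$. Cut each piece into $M$ equal cells. Markov's inequality states that $\|F'\|_\infty\le2D^2\|F\|_\infty/b$ for a polynomial of degree at most $D$ on an interval of length $b$. Applying it in each coordinate of $J$ gives
$$|\nabla_Jp_i|\le(2D^2/M)^{|J|}\kappa\,p_i(t).$$
So (5) holds for $M=\lceil16\,m\kappa\,d\,r\,D^2\rceil$, and $k\le(2d+1)\,r\,n_0M$. ∎

For Theorem 2, we need an exponentially accurate interpolation formula that is also stable.

**Lemma 2.** *There are absolute constants $C_0$, $N_0\ge3$ and $c_0\in(0,\frac12]$ with the following property. Let $N\ge N_0$ be an integer and $\delta=1/\log(8N)$. There are continuous real functions $s_{-N},\dots,s_N$ on $[-\frac12,\frac12]$ such that, for each $u$ in this interval:*

*(a) $\sum_j|s_j(u)|\,(e^{c_0\delta|j|}-1)\le\sum_js_j(u)$.*

*(b) There is a complex measure $\nu_u$ on the disc $|\zeta-u|\le2N$, of total variation at most $C_0e^{-N}$, such that every $F$ holomorphic near this disc satisfies $F(u)-\sum_js_j(u)F(j)=\int F\,d\nu_u$.*

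**Proof.** Define
$$\chi(\zeta)=\frac{\int_{\mathbb R}e^{\mathrm i\delta\zeta v-\cosh v}\,dv}{\int_{\mathbb R}e^{-\cosh v}\,dv}.$$
This function is entire and real on $\mathbb R$, and $\chi(0)=1$. For real $\xi$, shift the line of integration to $\mathrm{Im}\,v=\mathrm{sign}\,\xi$. Since $\mathrm{Re}\cosh(v\pm\mathrm i)=\cos(1)\cosh v$ for real $v$, we get
$$|\chi(\xi)|\le Ce^{-\delta|\xi|}.\tag{10}$$
Next, let $|y|\le2N$. For $|v|\le1/\delta$ we have $\delta|yv|\le|y|$. For $|v|\ge1/\delta$, monotonicity of $e^v/v$ on $[1,\infty)$ gives $e^{|v|}\ge8N\delta|v|$, hence $\delta|yv|\le\frac12\cosh v$. Splitting the integral accordingly gives
$$|\chi(\xi+\mathrm iy)|\le Ce^{|y|}\qquad(|y|\le2N).\tag{11}$$
Put
$$K(\zeta)=\chi(\zeta)e^{-\zeta^2/N},\qquad s_j(u)=K(u-j)\,\frac{\sin\pi(u-j)}{\pi(u-j)} .$$

Let $\Gamma$ be the boundary of the square with vertices $(N+\frac12)(\pm1\pm\mathrm i)$. The square lies in the disc of (b). The residues at $u$ and at the integers give
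$$F(u)-\sum_{|j|\le N}s_j(u)F(j)=\frac{\sin\pi u}{2\pi\mathrm i}\oint_\Gamma\frac{F(\zeta)\,K(u-\zeta)}{(\zeta-u)\sin\pi\zeta}\,d\zeta ,$$
where both sides vanish if $u=0$. For $\zeta=\xi+\mathrm iy\in\Gamma$, we have $|\zeta-u|\ge N$, $|\sin\pi\zeta|\ge e^{\pi|y|}/3$ and $y^2/N\le|y|+1$. By (11), the factor multiplying $F(\zeta)$ has modulus at most
$$\frac CN\exp\Big(-(\pi-2)|y|-\frac{(\xi-u)^2}N\Big).$$
At each point of $\Gamma$, either $|y|\ge N$ or $|\xi-u|\ge N$, so this is at most $Ce^{-N}/N$. As $\Gamma$ has length $8N+4$, (b) follows.

By (b) with $F=1$, we have $\sum_js_j(u)\ge\frac12$ when $N_0$ is large. By (10), $|s_j(u)|\le Ce^{-\delta|j|}/|j|$ for $j\ne0$. Also $e^{c_0\delta|j|}-1\le c_0\delta|j|\,e^{\delta|j|/2}$. The left side of (a) is thus at most $Cc_0\delta\sum_{j\ne0}e^{-\delta|j|/2}\le Cc_0$, which is at most $\frac12$ for small $c_0$. ∎

**Proof of Theorem 2.** Let $N=\lceil C_1L\rceil\ge N_0$, with $C_1$ to be chosen. Put
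$$\delta=\frac1{\log(8N)},\qquad\eta=\frac{c_0\delta}d,\qquad h_0=\min\Big\{\frac\rho{4N},\ \frac\eta{15mA}\Big\}.$$

*The scheme.* Cut each continuous domain $\Omega$ into $M=\lceil|\Omega|/h_0\rceil$ cells of equal length $h\le h_0$. The nodes are the midpoints of the cells, together with $N$ further points at spacing $h$ on each side. Join consecutive nodes. On the cell with midpoint $o$, take $o$ as the root, set $\psi_{o+jh}(o+uh)=s_j(u)$ for $|j|\le N$, and set all other $\psi_t$ to zero. Since $\mu\le e^{c_0\delta}$, Lemma 2(a) shows that the scheme is $\eta$-stable.

*Nonnegativity.* All nodes lie within $\rho/4$ of their domain, so $p_i\ge0$ on the grid by (7). Moreover $h_0\le1/A\le\rho/4$. Apply Cauchy's estimate with radius $1/A$ in the coordinates of $J$, and use (7). On the box between $t$ and its chosen neighbors, the mixed derivative of $p_i$ in these coordinates has modulus at most $(e^2A)^{|J|}p_i(t)$. Hence
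$$|\nabla_Jp_i|\le(e^2Ah_0)^{|J|}p_i(t),$$
which implies (5) because $2e^2<15$.

*Accuracy.* Fix $x$ in the domain and expand
$$\mathcal Ip-p=\sum_{J\ne\emptyset}\ \prod_{j\in J}(\mathcal I_j-\mathrm{Id})\,p,$$
where $J$ ranges over sets of continuous variables. By Lemma 2(b), the term of $J$ is an integral of $p$ against a measure of total variation at most $(C_0e^{-N})^{|J|}$. On its support, only the coordinates of $J$ differ from $x$, each by at most $2Nh_0\le\rho/2$. Each coordinate occurs in at most $d$ factors, and $dAh_0\le1/15$. So (7) gives $|p|\le e^{N|J|/2}p(x)$ on this support. With $\theta=C_0e^{-N/2}$, we obtain
$$|\mathcal Ip(x)-p(x)|\le\big((1+\theta)^n-1\big)\,p(x).\tag{12}$$

*Normalization.* The same estimate in one coordinate gives $|\mathcal I_ip_i-p_i|\le\theta p_i$ for $x_i\in\Omega_i$ and all grid values of the parents. By the identity theorem, $\int_{\Omega_i}p_i(x_i\mid t)\,dx_i=1$ also holds for parent nodes outside the domains. Thus (6) is at most $\beta=(3/\eta)^m\theta$. Since $d\le n+1\le e^L$, we can choose $C_1$, depending only on $m$, such that $\theta\le\beta\le\epsilon/(8n)$.

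Divide each row of the tables of Proposition 1 by its sum. This gives a codBN $q$. All terms of (2) are nonnegative, so
$$(1+\beta)^{-n}\,\mathcal Ip\le q\le(1-\beta)^{-n}\,\mathcal Ip .$$
Together with (12), this gives $\mathcal E(p,q)\le\epsilon$. The number of states is at most $(2d+1)(M+2N)$, which is the stated bound. Its simplified form follows from $\Delta\log L\le\Delta\log\Delta+L$. ∎

**Proof of Corollary 1.** Let $R^2=B\log(8n/\epsilon)$. By Markov's inequality, some continuous variable leaves $[-R,R]$ with probability at most $\epsilon/4$. Consider a Gaussian factor $p_i$ with mean $a$ and variance $\sigma^2$, and let $H(a)$ be its mass outside $[-R,R]$. Replace it by the density $p_i+H(a)/(2R)$ on $[-R,R]$. The resulting network $p^*$ dominates $p$ on the box, so $\|p-p^*\|_1\le\epsilon/2$.

We claim that $p^*$ is $(R,CR)$-analytic. On $U$, all arguments have modulus at most $2R$. The logarithm of a Gaussian factor is a quadratic whose partial derivatives are at most $CR$ there, so the factor satisfies (7). The function $H$ is entire, and its integral formula gives
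$$|H(a+\mathrm iv)|\le e^{v^2/(2\sigma^2)}H(a)\qquad(a,v\in\mathbb R).$$
The hazard rate of the standard normal law at $u$ is at most $1+|u|$. Hence $|H'(a)|\le CR\,H(a)$ for real $a=O(R)$. Since the means are affine in the parents and are $O(R)$ on $U$, these two bounds give (7) for the added term. Inequality (7) is preserved under sums, which proves the claim.

Apply Theorem 2 with accuracy $\epsilon/4$. Here $W/\rho=2$ and $WA=O(L)$. We get $\|p^*-q\|_1\le\epsilon/2$ with $k=O(L\log L)$.

For the converse, let $h_0,h_1,\dots$ be the orthonormal Hermite functions, which satisfy $|h_a|\le1$. By Mehler's formula, $p(x,y)=c\sum_{a\ge0}2^{-a}h_a(x)h_a(y)$ is a Gaussian density for a suitable $c$. The matrix $\big(\iint p\,h_a(x)h_b(y)\,dx\,dy\big)_{0\le a,b\le k}$ has smallest singular value $c2^{-k}$. The corresponding matrix for a $k$-state codBN has rank at most $k$. Hence $(k+1)\|p-q\|_1\ge c2^{-k}$. ∎

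The remaining lower bounds use an elementary fact.

**(F)** *If $v$ is continuously differentiable with $|v'|\ge a>0$ on an interval of length $b$, and $V\subset\mathbb R$ has at most $k$ points, then $\mathrm{dist}(v(x),V)\ge ab/(4k)$ on at least half of the interval.*

Indeed, $v$ is monotone, and each point of $V$ excludes a set of length at most $b/(2k)$.

**Lemma 3.** *Let $p$ be a star network with root $X$ and children $Y_1,\dots,Y_\Delta$ that have the same conditional law. Let $\phi$ map their domain to $[-1,1]^r$, and put $g(x)=\mathbb E_p[\phi(Y_a)\mid X=x]$. Let $q$ be a codBN on the star whose root has $k<\Delta r$ states. Then there are a unit vector $\alpha\in\mathbb R^r$ and a set $V$ of at most $k$ reals such that*
$$\mathbb E_p\big[\mathrm{dist}(\alpha\cdot g(X),V)^2\big]\le6\Delta r\,\|p-q\|_1 .$$

**Proof.** Let $Z$ be the state of the root and $b_a(z)=\mathbb E_q[\phi(Y_a)\mid Z=z]$. The $\Delta r$ coordinates of the $b_a$ are functions on $k$ points, so they are linearly dependent. After scaling and renumbering, $\sum_a\alpha_a\cdot b_a\equiv0$ with $\|\alpha_a\|_2\le\|\alpha_1\|_2=1$. Define
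$$\Phi=\alpha_1\cdot\big(\phi(Y_1)-g(X)\big),\qquad\Psi=\alpha_1\cdot g(X)+\sum_{a>1}\alpha_a\cdot\phi(Y_a).$$
Under $p$, the variable $\Phi$ has mean zero given $X,Y_2,\dots,Y_\Delta$, so $\mathbb E_p[\Phi\Psi]=0$.

Under $q$, the variables $X,Y_1,\dots,Y_\Delta$ are independent given $Z$. Given $(Z,X)$, the variables $\Phi$ and $\Psi$ are therefore independent, with means $\Theta=\alpha_1\cdot(b_1(Z)-g(X))$ and $-\Theta$. Since $|\Phi\Psi|\le2\Delta r$,
$$\mathbb E_q[\Theta^2]=-\mathbb E_q[\Phi\Psi]\le2\Delta r\,\|p-q\|_1 .$$
Take $\alpha=\alpha_1$, and let $V$ be the set of values of $\alpha_1\cdot b_1$. Then $\mathrm{dist}(\alpha\cdot g(X),V)^2\le\Theta^2\le4r$. Passing from $q$ to $p$ adds at most $4r\|p-q\|_1$ to its expectation. ∎

**Proof of Theorem 3.** We build one network for each of the two terms. Choosing the one with the larger term proves the theorem.

Each network consists of $n'=\lfloor n/(\Delta+1)\rfloor\ge n/(3\Delta)$ identical disjoint stars, whose roots are uniform on $[0,1]$, and of isolated uniform variables. The conditional densities below have bounded gradients on the complex $\frac1{10}$-neighborhood of their domain, and are bounded away from zero at its real points. The networks are therefore analytic with absolute parameters. A codBN on the same graph is a product over the connected components.

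*First term.* Give the children the conditional density
$$p(y\mid x)=1+\sum_{j\ge1}4^{-j}\cos(\pi jx)\cos(\pi jy),\qquad y\in[0,1].$$
Suppose that $\mathrm{KL}(p\|q)\le\epsilon$. By additivity and Pinsker's inequality, the restrictions of $p$ and $q$ to some star satisfy $\|p-q\|_1\le\sqrt{6\Delta}\,e^{-L/2}$, where $L=\log(n/\epsilon)$.

Let $r=\lfloor L/20\rfloor$ and suppose that $k<\Delta r$. Apply Lemma 3 with $\phi_j(y)=\cos(\pi jy)$ for $1\le j\le r$. Then
$$v(x):=\alpha\cdot g(x)=\tfrac12\sum_{j\le r}\alpha_j4^{-j}\cos(\pi jx),\qquad\|v'\|_\infty\ge\|v'\|_{L^2[0,1]}\ge4^{-r}.$$
Bernstein's inequality for trigonometric polynomials gives $\|v''\|_\infty\le\pi r\|v'\|_\infty$. So $|v'|\ge4^{-r}/2$ on a subinterval of $[0,1]$ of length $1/(2\pi r)$. By (F) and Lemma 3,
$$\|p-q\|_1\ge\frac{c\,16^{-r}}{\Delta r\cdot r^3k^2}\ge\frac{c\,e^{-L/7}}{\Delta^3L^6}.$$
For $L\ge C\log\Delta$ with $C$ large, this contradicts the previous bound. Hence $k\ge\Delta\lfloor L/20\rfloor$.

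*Second term.* We may assume that $\Delta$ is large. Take binary children with $P(Y_a=1\mid x)=g(x)=(1+x)/3$. On each component, $\sup\log(q/p)\ge0\ge\inf\log(q/p)$, and both quantities add over components. So if $\mathcal E(p,q)\le\epsilon$, the error on some star is at most $\epsilon'=2\epsilon/n'$. For $C$ large, $\epsilon'\le\Delta^{-6}$. We work on this star.

Put $v_z(x)=Q(z)f(x\mid z)$ for each state $z$ of the root, and $b_a(z)=q(Y_a=1\mid Z=z)$. Define $x_z\in\mathbb R$ by $g(x_z)=\frac1\Delta\sum_ab_a(z)$. For fixed $x$ and $z$, choose $y_a=1$ exactly when $b_a(z)>g(x)$. Then
$$\frac{q(y_a\mid z)}{p(y_a\mid x)}\ge1+|b_a(z)-g(x)|\ge e^{|b_a(z)-g(x)|/2}.$$
The contribution of $z$ to $q(x,y)$ is at most $e^{\epsilon'}p(x,y)$. It follows that
$$v_z(x)\le3\exp(-\Delta|x-x_z|/6).\tag{13}$$

Let $h=120\log\Delta/\Delta$, and take $\lfloor1/h\rfloor$ consecutive subintervals of $[0,1]$ of length $h$. Say that $z$ is *near* an interval if $x_z$ is within distance $h$ of it. Each state is near at most four of the intervals. If $k\le c\Delta^2/\log\Delta$ with $c$ small, some interval $J$ therefore has fewer than $\Delta$ states near it. By (13), every other state has $v_z\le3\Delta^{-20}$ on $J$.

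Let $p'$ be $p$ conditioned on $X\in J$. Restrict $q$ to $X\in J$ and to the states near $J$, and divide by $h$. The result is within $L^1$ distance $2\epsilon'+3k\Delta^{-20}$ of $p'$. Normalizing it at most doubles this distance. We obtain a codBN $q'$ on the star, with fewer than $\Delta$ root states, such that $\|p'-q'\|_1\le C\Delta^{-6}$.

On the other hand, Lemma 3 with $r=1$ and $\phi(y)=y$, together with (F), gives
$$\|p'-q'\|_1\ge c\,h^2/\Delta^3\ge c\,\Delta^{-5}.$$
This is a contradiction for large $\Delta$. ∎

**Lemma 4.** *Let $p$ have as a marginal $n'$ independent copies of a positive density $p_0(x,y)$, and let $q$ be a codBN on any graph. Suppose that, for each of these pairs of variables, every mixture $\sum_{z,z'}\pi(z,z')f(x\mid z)f'(y\mid z')$ of its univariate densities is at $L^1$ distance at least $\beta$ from $p_0$. Then $\mathrm{KL}(p\|q)\ge n'\beta^2/2$ and $\mathcal E(p,q)\ge n'\log(1+\beta/2)$.*

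**Proof.** Marginalization increases neither error, so we keep only the pairs. Under $q$, the conditional density $q_0$ of a pair given the preceding pairs is a mixture of the stated form. The chain rule and Pinsker's inequality give the first bound. Since $\int(q_0-p_0)^+\ge\beta/2$, there is a point where $q_0/p_0\ge1+\beta/2$. Choosing such points pair after pair gives the second bound. ∎

**Proof of Proposition 2.** *Upper bound.* Cut $[0,1]$ into $M$ equal cells. In each continuous coordinate, apply to $p_i$ the $L^2$ projection onto piecewise polynomials of degree less than $s$, and call the result $\tilde p_i$. On each product of cells, this operator reproduces polynomials of degree less than $s$. By scaling, its norm for the supremum norm is independent of $M$. Taylor's formula thus gives $\|\tilde p_i-p_i\|_\infty\le CM^{-s}$.

The projection preserves integrals in $x_i$ and preserves constants in the parents. So, for large $M$, the $\tilde p_i$ are conditional densities bounded below by $1/(2B)$, and $\mathcal E(p,\tilde p)\le CnM^{-s}$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(p\|\tilde p)\le CnM^{-2s}$.

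Apply the proof of Theorem 1 to $\tilde p$, with these cells and $r=d(s-1)+1$. The oscillation of $\tilde p_i$ on a product of cells is at most $C/M$. Hence (5) holds, with no further subdivision, once $M$ exceeds a constant. So $\tilde p$ is exactly a codBN with at most $(2d+1)rM$ states.

*Lower bound.* Warren's theorem [24] states that $u$ real polynomials of degree at most $2$ in $v\le u$ variables realize at most $(8eu/v)^v$ sign vectors in $\{-1,1\}^u$. Let $N=Kk$, where $K$ is a large absolute integer. Writing a matrix of rank at most $k$ as a product of two factors shows that such $N\times N$ matrices, when they have no zero entry, have at most $(4eK)^{2N^2/K}$ sign patterns. A Hamming ball of radius $N^2/4$ has at most $2^{0.82N^2}$ elements. For large $K$, some sign matrix $\sigma$ lies outside all the balls centered at these patterns. Hence
$$\sum_{a,b}|\sigma_{ab}-H_{ab}|\ge N^2/4\tag{14}$$
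for every matrix $H$ of rank at most $k$ without zero entries. By continuity, the restriction on zero entries can be dropped.

Fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$. Put $\phi_a(x)=\phi(Nx-a)$ for $0\le a<N$, and
$$p_0(x,y)=1+c_1N^{-s}\sum_{a,b}\sigma_{ab}\,\phi_a(x)\phi_b(y).$$
This density has uniform marginals, and for a small constant $c_1$ it defines a network in our class. For any mixture $q_0$ as in Lemma 4, the matrix
$$H_{ab}=c_1^{-1}N^{s+2}\iint q_0(x,y)\,\phi_a(x)\phi_b(y)\,dx\,dy$$
has rank at most $k$. The same formula applied to $p_0$ gives $\sigma$. The $\phi_a$ are bounded and have disjoint supports, so (14) gives $\|p_0-q_0\|_1\ge cN^{-s}$. Apply Lemma 4 to $\lfloor n/2\rfloor$ copies of $p_0$, adding a uniform variable if $n$ is odd. ∎

**Proof of Proposition 3.** Let $v(x)=P(H\mid X=x)$, and let $\bar v$ be the corresponding function for the ctdBN. In a ctdBN, $X$ determines its state and is independent of the other variables given that state. So $\bar v$ can be chosen with at most $k$ values, all in $[0,1]$. Writing $p_X$ and $q_X$ for the marginal densities,
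$$\int p_X|v-\bar v|\le\int|p_Xv-q_X\bar v|+\int|q_X-p_X|\,\bar v\le2\|p-q\|_1 .$$
On some interval, both $p_X$ and $|v'|$ are bounded away from zero. By (F), the left side is at least $c/k$.

For (1) and $H=\{Y>\frac12\}$, we have $v(x)=\frac12+\frac{2x-1}8$. When $q$ is a ctdBN, every mixture in Lemma 4 is a $k$-state ctdBN on two variables. That lemma therefore applies with $\beta=c/k$. ∎

**Proof of Proposition 4.** The marginal of $6(x-y)^2$ is $6x^2-6x+2>0$, so the conditional density of $y$ is a finite sum of products. Suppose that $6(x-y)^2=\sum_{z\le k}a_z(x)b_z(y)$ with nonnegative functions $a_z,b_z$. There are two distinct points $x,x'$ with the same set $\{z:a_z>0\}$. The density vanishes at $(x,x)$, so $b_z(x)=0$ for all $z$ in this set. It then vanishes at $(x',x)$, which is false.

In the second example, for each $S\subseteq\{1,\dots,\Delta\}$,
$$p(x,\ Y_a=1\text{ for all }a\in S)=2^{-|S|}\exp\Big(-x\sum_{a\in S}2^{-a}\Big).$$
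These $2^\Delta$ functions have distinct exponents and are linearly independent. In an exact codBN, they all lie in the span of the $k$ densities attached to $X$. ∎

## References

[1] S. Cortijo, C. Gonzales, On conditional truncated densities Bayesian networks, International Journal of Approximate Reasoning 92 (2018), doi:10.1016/j.ijar.2017.10.007.

[2] S. Lauritzen, N. Wermuth, Graphical models for associations between variables, some of which are qualitative and some quantitative, Annals of Statistics 17 (1989) 31–57.

[3] S. Moral, R. Rumí, A. Salmerón, Mixtures of truncated exponentials in hybrid Bayesian networks, in: Proceedings of ECSQARU, 2001, pp. 156–167.

[4] P. Shenoy, J. West, Inference in hybrid Bayesian networks using mixtures of polynomials, International Journal of Approximate Reasoning 52 (2011) 641–657.

[5] H. Langseth, T. Nielsen, R. Rumí, A. Salmerón, Mixtures of truncated basis functions, International Journal of Approximate Reasoning 53 (2012) 212–227.

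[6] N. Friedman, M. Goldszmidt, Discretizing continuous attributes while learning Bayesian networks, in: Proceedings of ICML, 1996, pp. 157–165.

[7] A. Kozlov, D. Koller, Nonuniform dynamic discretization in hybrid networks, in: Proceedings of UAI, 1997.

[8] H. Chan, A. Darwiche, A distance measure for bounding probabilistic belief change, International Journal of Approximate Reasoning 38 (2005) 149–174.

[9] S. Monti, G. Cooper, A multivariate discretization method for learning Bayesian networks from mixed data, in: Proceedings of UAI, 1998.

[10] S. Zhou, K. Zhang, Binary expansion group intersection network, arXiv:2603.24763, 2026.

[11] I. Kontoyiannis, S. Meyn, Approximating a diffusion by a finite-state hidden Markov model, Stochastic Processes and their Applications 127 (2017).

[12] E. Janssens, S. McCrary, Finite-state Markov-chain approximations: a hidden Markov approach, Finance and Economics Discussion Series 2023-040, Federal Reserve Board, 2023.

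[13] A. Liu, G. Van den Broeck, Tractable regularization of probabilistic circuits, in: Proceedings of NeurIPS, 2021.

[14] R. Vandermeulen, A. Ledent, Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation, in: Proceedings of NeurIPS, 2021.

[15] G. Tauchen, R. Hussey, Quadrature-based methods for obtaining approximate solutions to nonlinear asset pricing models, Econometrica 59 (1991) 371–396.

[16] L. Farmer, A. Toda, Discretizing nonlinear, non-Gaussian Markov processes with exact conditional moments, Quantitative Economics 8 (2017) 651–683.

[17] G. Gala, C. de Campos, R. Peharz, A. Vergari, E. Quaeghebeur, Probabilistic integral circuits, in: Proceedings of AISTATS, 2024.

[18] W. Kruijer, J. Rousseau, A. van der Vaart, Adaptive Bayesian density estimation with location-scale mixtures, Electronic Journal of Statistics 4 (2010) 1225–1257.

[19] A. Sancetta, S. Satchell, The Bernstein copula and its applications to modeling and approximations of multivariate distributions, Econometric Theory 20 (2004) 535–562.

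[20] P. Turakainen, Generalized automata and stochastic languages, Proceedings of the American Mathematical Society 21 (1969) 303–309.

[21] L. Benvenuti, L. Farina, A tutorial on the positive realization problem, IEEE Transactions on Automatic Control 49 (2004) 651–664.

[22] G. Schmeisser, F. Stenger, Sinc approximation with a Gaussian multiplier, Sampling Theory in Signal and Image Processing 6 (2007) 199–221.

[23] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, Journal of Algorithms 7 (1986) 567–583.

[24] H. Warren, Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society 133 (1968) 167–178.

[25] N. Alon, P. Frankl, V. Rödl, Geometrical realization of set systems and probabilistic communication complexity, in: Proceedings of FOCS, 1985, pp. 277–280.

[26] P. Korovkin, Linear Operators and Approximation Theory, Hindustan Publishing, 1960.
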